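# TRAPPING THRESHOLD OF SIGN GRADIENT DESCENT AT HIGH-DIMENSIONAL SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign gradient descent (signGD) has been seen to fall into periodic orbits around randomly rotated saddle points. It was hypothesised that high dimension and a varying learning rate would make this very rare. We find the limiting probability of this failure as the dimension $d$ grows. Take a quadratic saddle with one curvature $-\gamma$ and all others $1$, and a Gaussian initialisation whose standard deviation is $r$ times the constant learning rate. We prove that signGD is trapped forever with probability tending to one if $(1+\gamma)\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2r^2}<1$, and escapes with probability tending to one if the inequality is reversed. Varying the learning rate can make matters much worse: a linear warm-up longer than $7+r\sqrt{8\log(1+\gamma)}$ steps traps the method for any $r$ and $\gamma$. Both traps survive $d^{2/3}$ escape directions. They also hold signSGD for $e^{\Omega(d)}$ steps under gradient noise of small constant variance per coordinate. Gradient descent leaves the same saddles in $O(\log d)$ steps.

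## 1 INTRODUCTION

An optimiser that uses only the sign of the gradient does not slow down where the gradient is small, so it ought to be good at leaving saddle points. Bernstein et al. (2018) tested this on the ten-dimensional 'tube' function of Du et al. (2017). Each saddle of the tube has one negative curvature, and its positive curvatures are all equal. SignGD passed the axis-aligned saddles easily, but after some random rotations it locked into an exactly periodic orbit. The authors hypothesised that this might become very unlikely in higher dimension with a non-fixed learning rate, and reported that momentum removed it in their experiment.

We ask how likely a randomly rotated saddle is to trap signGD when the dimension is large. The existence of periodic orbits does not settle this. We need to know whether a typical trajectory finds one, and that means controlling a discontinuous iteration for infinite time.

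**Our contribution**: we show that the trapping probability has a sharp threshold in the negative curvature, located at

$$\gamma_c(r)=\frac1{\vartheta(r)}-1,\qquad \vartheta(r)=\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2r^2}.\tag{1}$$

The threshold is positive for every initialisation scale $r$, though tiny once $r$ exceeds one step. A short warm-up raises it past any given curvature. The resulting trap persists under small gradient noise, and also under smooth decay of the learning rate to a positive floor. A two-level warm-up traps the method with momentum.

As far as we know, this is the first exact threshold for saddle escape by a sign method. It is also the first exponential lower bound on the time signSGD spends at a single well-conditioned saddle under isotropic Gaussian noise.

**Outline of paper**: Section 3 sets up the model and Section 4 gives the theorems with their intuition. Section 5 compares them with gradient descent, and Section 6 discusses their limits. The proofs are in the appendices.

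## 2 RELATED WORK

**Saddle avoidance:** randomly initialised gradient descent avoids strict saddles (Lee et al., 2016), and this extends to vanishing learning rates (Panageas et al., 2019; Muşat & Boumal, 2026). These results use expansion of a smooth update map, whereas the signGD update is locally a translation. Du et al. (2017) slow gradient descent exponentially with a chain of $d$ saddles, and perturbing the iterates removes that slowdown (Jin et al., 2017). Ziyin et al. (2023) show that multiplicative noise can attract SGD to saddles. Our traps need one saddle and no noise.

**Sign methods:** Safaryan & Richtárik (2021) give examples where skewed noise makes the sign uninformative. Xiao et al. (2024) derive a high-dimensional continuous-time limit of signSGD for linear regression, and Jacobs et al. (2026) study saddle escape for steepest descent flows. Our effect comes from the grid on which the discrete iterates live. Singh et al. (2026) use that grid to prove a loss floor along positively curved coordinates. The closest escape-time bound we know is that of Long et al. (2026) for AdamW in a noise-dominated regime, which is polynomial in the dimension.

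**Threshold networks and pinning:** symmetric threshold networks have cycles of length at most two (Goles & Olivos, 1980), and Odlyzko & Randall (1987) prove the same for unit moves on the integers. Lemma 2 adapts the standard energy argument for such results, and we do not claim it as new. Our model also resembles mean-field pinning of charge density waves (Fisher, 1985). From that subject we borrow the no-passing comparison of Middleton (1992).

## 3 ASSUMPTIONS

We choose units in which the peak learning rate and the positive curvature both equal $1$.

**Assumption 1** (Randomly rotated saddle). *The objective is $f(x)=\frac12x^THx$ with*

$$H=O\,\mathrm{diag}(-\gamma_1,\dots,-\gamma_n,1,\dots,1)\,O^T,$$

*where $O$ is a Haar-distributed $d\times d$ orthogonal matrix, $\gamma=\gamma_1\ge\dots\ge\gamma_n>0$ and $n\le d^{2/3}$.*

Remark: the case $n=1$ is the quadratic form at a saddle of the rotated tube.

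**Assumption 2** (Gaussian initialisation). *The initial point $x_0\sim N(0,r^2I)$ is independent of $O$, and $r>0$.*

Remark: a full step has length $\sqrt d$, so we start about $r$ steps from the saddle. We keep $r$ and $\gamma$ fixed, and 'with high probability' means with probability tending to one as $d\to\infty$.

## 4 THE TRAPPING THRESHOLD OF SIGNGD

Call a run **trapped** if $f(x_k)>0$ for every $k$. A trapped run never gets down to the level of the saddle, although $f$ is unbounded below.

---

**Algorithm 1** Sign descent with momentum $\beta\in[0,1)$ and gradient errors $e_k$

---

1: **Inputs**: $x_0$, learning rates $\delta_k\in(0,1]$, $p_{-1}=0$
2: **for** $k=0,1,2,\dots$ **do**
3: $\quad p_k\leftarrow\beta p_{k-1}+\nabla f(x_k)+e_k$
4: $\quad x_{k+1}\leftarrow x_k-\delta_k\,\mathrm{sign}(p_k)$ ▷ coordinate by coordinate, with $\mathrm{sign}(0)=1$

---

SignGD is the case $\beta=0$, $e_k=0$. SignSGD is the case $\beta=0$ with random $e_k$.

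**Theorem 1** (Sharp threshold). *Run signGD with $\delta_k=1$ under Assumptions 1 and 2, with $n=1$.*

*(a) If $\gamma<\gamma_c(r)$, then with high probability the run is trapped and eventually has period two.*

*(b) If $\gamma>\gamma_c(r)$, then with high probability $f(x_k)\to-\infty$.*

**Theorem 2** (Warm-up and robustness). *Let $\beta=0$ and let Assumptions 1 and 2 hold. Suppose that either*

- *(i) $\delta_k=1$ and $\gamma<\gamma_c(r)$, or*
- *(ii) $\delta_k=\min\{1,(k+1)/K\}$ for a fixed integer $K>7+r\sqrt{8\log(1+\gamma)}$.*

*Then there is $\varepsilon>0$, independent of $d$, such that with high probability both of the following hold.*

*(a) The run is trapped for every sequence of errors with $\|e_k\|_2\le\varepsilon\sqrt d$.*

*(b) For every symmetric $E$ with $\|E\|_{\rm op}\le\varepsilon$, signGD on $\frac12x^T(H+E)x$ is trapped, stays in a ball of radius $O(\sqrt d)$, and eventually has period two.*

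The errors in (a) may be chosen by an adversary who knows the escape directions. Random errors are a special case.

**Corollary 1** (SignSGD). *In the setting of Theorem 2, let $e_k\sim N(0,\sigma^2I/N_k)$, where $N_k$ is the mini-batch size and $\sigma\le\varepsilon/2$. If $N_k=1$, then with high probability $f(x_k)>0$ for all $k\le e^{d/4}$. If $N_k=k+1$, then with high probability the run is trapped.*

**Theorem 3** (Decay and momentum). *Let Assumptions 1 and 2 hold with $n=1$ and any $r,\gamma>0$, and let $e_k=0$.*

*(a) Let $\beta=0$ and $\delta_*\in(0,1]$, and fix $K$ sufficiently large. Then the run is trapped with high probability under any schedule, possibly depending on $d$, with*

$$\delta_k=\frac{k+1}K\ \ (k<K),\qquad \delta_*\le\delta_k\le1\ \ (k\ge K),\qquad\sum_{k\ge0}|\delta_{k+2}-2\delta_{k+1}+\delta_k|\le\frac{\delta_*}8.$$

*(b) Let $\beta\in(0,1)$ and $0<\delta_-<\beta(1-\beta^2)(1-\beta)^2/4$, and fix $K$ sufficiently large. If $\delta_k=\delta_-$ for $k<K$ and $\delta_k=1$ afterwards, then the run is trapped with high probability.*

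Part (a) covers warm-up followed by cosine decay to $\delta_*$ over any horizon of at least $K$ steps. It also covers $\delta_k=\delta_*+(1-\delta_*)\sqrt{K/(k+1)}$ for $k\ge K$, which decreases forever.

Here is the intuition. If $v$ is the escape direction, coordinate $i$ steps towards the target $(1+\gamma)v_i\,v^Tx$. In high dimension these targets start out tiny. Each coordinate therefore walks to zero and then hops across it, between two grid points fixed by its initial value.

A small shift of the targets is noticed only by coordinates that land almost exactly on zero, and each of these responds with a jump of size $2$. So one step multiplies the displacement along $v$ by $1+\gamma$ times twice the density of coordinates at zero. Write $a$ for twice this density at even times and $b$ at odd times. The gain over two steps is $(1+\gamma)^2ab$. Uniformly spread grids would give $a=b=1$. A Gaussian start gives $\sqrt{ab}=\vartheta(r)<1$, which leads to (1).

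Warm-up depletes the density at zero. A coordinate that starts hopping while steps are small keeps its midpoint near zero as the steps grow. It ends up near $\pm\frac12$, where it does not notice small targets at all. Gradient noise cannot move the grid once the learning rate is constant, because it enters before the sign is taken.

This picture is only linear. To prove trapping we must control rare coordinates that wander far away. To prove escape we must exclude periodic orbits far outside the linear regime, which takes an inequality for theta functions (Lemma 5).

## 5 COMPARING TO GRADIENT DESCENT

Gradient descent with learning rate $\eta\le1$ multiplies $v^Tx$ by $1+\eta\gamma$ at each step and does not enlarge the stable components. With high probability it reaches $f<0$ in $O(\log d)$ steps, for every $r$ and $\gamma$. For signGD our results give the following.

| Initial scale $r$ | $1/4$ | $1/2$ | $1$ | $10$ |
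|---|---|---|---|---|
| Threshold $\gamma_c(r)$ at constant learning rate | $11.1$ | $0.204$ | $1.03\times10^{-4}$ | $5\times10^{-429}$ |
| Warm-up steps that suffice to trap at $\gamma=1$ | $8$ | $9$ | $10$ | $31$ |

At a constant learning rate, a run started several steps away escapes all but extremely flat saddles. In that regime the optimism of Bernstein et al. (2018) about dimension is justified. Yet from ten steps away, 31 steps of warm-up trap the method at a saddle whose eigenvalues are all $\pm1$.

## 6 DISCUSSION

High dimension and a non-fixed learning rate do not by themselves make trapping unlikely, even in combination. However, all our schedules stay bounded away from zero. We prove nothing about the eventual fate of a run with $\delta_k=\delta/\sqrt{k+1}$, the schedule in the convergence theorem of Bernstein et al. (2018).

There are other limits. The results are asymptotic, and we have not quantified how large $d$ must be or how quickly escape occurs above the threshold. The tolerated noise level is independent of $d$ but may be small. The positive curvatures must be nearly equal. Sharpness is proved for one escape direction, and the case $\gamma=\gamma_c(r)$ is left open.

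## 7 CONCLUSION

The periodic orbits seen in ten dimensions persist as the dimension grows, and a Jacobi theta function separates the saddles that trap signGD from those that it escapes. Warm-up extends the trap to every fixed curvature and initial scale.

Two questions seem worth pursuing. One is whether a threshold exists for widely spread positive curvatures, where coordinates interact strongly. The other is how much of the warm-up trap remains for Adam, whose steps only approximate signs.

## A NOTATION AND BASIC LEMMAS

Write $c=1+\gamma$ and $\langle y\rangle=\frac1d\sum_iy_i$. Products and functions of vectors inside $\langle\cdot\rangle$ act coordinate-wise. Unmarked norms are Euclidean or operator norms. Random $o(1)$ terms tend to zero in probability.

Realise the first $n$ columns of $O$ as $G(G^TG)^{-1/2}$, where $G$ is a $d\times n$ standard Gaussian matrix. Put

$$\Gamma=d\,(G^TG)^{-1/2}\mathrm{diag}(1+\gamma_j)(G^TG)^{-1/2},\qquad m_k=G^Tx_k/d,\qquad w_k=\Gamma m_k,\qquad t_k=Gw_k-e_k.$$

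Then

$$\nabla f(x_k)+e_k=x_k-t_k,\qquad 2f(x_k)/d=\langle x_k^2\rangle-m_k^T\Gamma m_k.\tag{2}$$

We call $t_k$ the vector of *targets*. Since $n=o(d)$, all singular values of $G/\sqrt d$ tend to $1$. Hence $\|\Gamma\|\le c+o(1)$, and we may assume $\|G\|\le2\sqrt d$.

The *reference run* $z_k$, with momentum $\bar p_k$, is Algorithm 1 started at $x_0$ with all targets set to zero. Its coordinates are i.i.d. and independent of $G$. In scalar statements we use the same symbols for a single coordinate. Both $z_k$ and $\bar p_k$ are piecewise affine in $z_0$, with finitely many pieces and positive slope, so they have bounded densities. We discard the null set where either is ever zero. Let $B_k$ be the set of coordinates in which the two runs use different signs at some step before $k$.

**Lemma 1** (Finite time). *Fix $k$ and $\eta>0$. There is $\varepsilon>0$ such that, with high probability, all error sequences with $\|e_j\|\le\varepsilon\sqrt d$ give $|B_k|\le\eta d$ and $\|m_j\|\le\eta$ for $j\le k$.*

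*Proof.* Independence gives $\mathbb E\|G^Tz_j\|^2=O(nd)$, so

$$\|m_j\|\le o(1)+2\|x_j-z_j\|/\sqrt d\le o(1)+4j\sqrt{|B_j|/d}.\tag{3}$$

It therefore suffices to bound $|B_k|$, which we do by induction from $B_0=\emptyset$. Outside $B_k$ we have $p_k=\bar p_k-\sum_{j\le k}\beta^{k-j}t_j$. Thus for any $h>0$,

$$|B_{k+1}|\le|B_k|+\#\{i:|\bar p_{k,i}|\le h\}+h^{-2}\Big(\sum_{j\le k}\|t_j\|\Big)^2.$$

Choose $h$ so that the middle term is below $\eta d/3$ with high probability. We have $\|t_j\|\le(4c\|m_j\|+\varepsilon)\sqrt d$. So (3) and the induction hypothesis, with a smaller $\eta$ and small $\varepsilon$, make the other two terms as small. $\square$

**Lemma 2** (Period two). *Let $H$ be any symmetric matrix and $x_{k+1}=x_k-\mathrm{sign}(Hx_k)$. Then $x_k^THx_{k+1}$ is non-increasing, and a bounded run eventually has period two. If $H$ is invertible, an unbounded run has $x_k^THx_k\to-\infty$.*

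*Proof.* With $s_k=\mathrm{sign}(Hx_k)$,

$$x_k^THx_{k+1}-x_{k-1}^THx_k=-(s_k+s_{k-1})^THx_k=-2\sum_{i:\,s_{k,i}=s_{k-1,i}}|(Hx_k)_i|.$$

The run lies in $x_0+\mathbb Z^d$, so it is either eventually periodic or tends to infinity. On a periodic orbit the last sum vanishes, so no coordinate has sign $-1$ twice in a row. Its signs sum to zero over a period, so they alternate. If instead $\|x_k\|\to\infty$ and $H$ is invertible, the increments $-2\|Hx_k\|_1+s_k^THs_k$ of $x_k^THx_k$ tend to $-\infty$. $\square$

**Lemma 3** (Small targets are forgotten). *If $\zeta\in(-1,1]$, $x-\zeta\in2\mathbb Z$, $|x|<\frac32$ and $|t|<\frac12$, then $x-\mathrm{sign}(x-t)=\zeta-\mathrm{sign}(\zeta-t)$.*

*Proof.* If $x\ne\zeta$, then $x=\zeta-2\,\mathrm{sign}\,\zeta$ and $|\zeta|>\frac12$. Both sides equal $\zeta-\mathrm{sign}\,\zeta$. $\square$

**Lemma 4** (Excursions need large targets). *Let $x_{j+1}=x_j-\mathrm{sign}(x_j-t_j)$ be a scalar sequence. If $|x_k|\ge\frac32$, then*

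$$|x_k|^{3/2}\le6|x_0|^{3/2}\,\mathbb I[|x_0|>1]+75\sum_{j=1}^kj^{-3/2}t_{k-j}^2.$$

*Proof.* We treat $h=x_k>0$; the other case is its mirror image. Let $N=\lfloor2h/3\rfloor\ge h/3$. If $\ell$ of the last $j$ steps go up, then $x_{k-j}=h+j-2\ell$.

If there are $\ell<N$ upward steps in total, then $x_0\ge h-\ell\ge h/3+1$, and the first term suffices.

Otherwise, for $\ell\le N$, let the $\ell$-th most recent upward step start at time $k-j$. Since $\ell\le2h/3$ and $\ell\le j$, we have $\ell\le\frac35\cdot\frac{2h}3+\frac25j$. Hence $t_{k-j}\ge x_{k-j}\ge(h+j)/5$. Each of these $N$ steps contributes at least $h^{1/2}/25$ to the sum. $\square$

Finally, let $\Theta_s$ be twice the density of $N(0,s)$ reduced modulo $2$. With $q=e^{-\pi^2s/2}$, Poisson summation and Jacobi's triple product give

$$\Theta_s(u)=\sum_{j\in\mathbb Z}q^{j^2}\cos(\pi ju)=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\pi u+q^{4j-2}).$$

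So $\Theta_s$ has maximum $a(s):=\Theta_s(0)$ and minimum $b(s):=\Theta_s(1)$, with $0<b(s)<1<a(s)$. Applying the triple product again, with $q^2$ in place of $q$,

$$\sqrt{a(s)b(s)}=\prod_{j\ge1}(1-q^{2j})(1-q^{4j-2})=\vartheta(\sqrt s).\tag{4}$$

This quantity lies in $(0,1)$ and increases with $s$.

## B PROVING THAT THE SIGN METHOD IS TRAPPED

We prove Theorem 2, which contains Theorem 1(a). The plan is to show that a small ball for $m_k$ is invariant, because the linear response contracts and all other terms are of higher order.

In case (i) set $K=0$. For $k\ge K$ let $\zeta_k\in(-1,1]$ be $z_k$ modulo $2$. It depends only on the parity of $k$ and has a bounded density $\psi_k$. Below, subscripts on $\alpha$ and $\lambda$ are read modulo $2$.

**Step 1: the density at zero.** We claim there are $\alpha_0,\alpha_1>0$ with $c^2\alpha_0\alpha_1<1$ and $2\psi_k\le\alpha_k$ near zero. In case (i), $2\psi_k(u)=\Theta_{r^2}(u+k)$ on $(-1,1]$, so the claim follows from (4) and continuity.

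In case (ii) let $D=\sum_{j\le K-3}\delta_j\ge(K-3)/2$. If $|z_0|<D$, then $|z_j|<\delta_j$ for some $j\le K-3$. From then on $|z_{k+1}|=\delta_k-|z_k|$, and so

$$|z_{k+2}|=|z_k|+\delta_{k+1}-\delta_k.$$

Thus $1/K\le|z_k|<1$ for $k\ge K-1$, and these starting points contribute no density near zero.

If $|z_0|>D$, the first $K-1$ steps all go in the same direction and later steps have size one. So on each of the two tails, $\zeta_k$ is a fixed translate of $z_0$ modulo $2$. Comparing a sum of spacing $2$ with an integral gives, near zero,

$$2\psi_k\le\mathbb P[|z_0|\ge D-2]\le e^{-(K-7)^2/(8r^2)}<1/c.$$

This proves the claim.

For $g\sim N(0,I_n)$ independent of $\zeta_k$, Gaussian integration by parts gives

$$M_k(w):=\mathbb E\big[g\,(\zeta_k-\mathrm{sign}(\zeta_k-g^Tw))\big]=2w\,\mathbb E\,\psi_k(g^Tw).$$

After slightly enlarging the $\alpha_k$, we therefore have $\|M_k(w)\|\le\alpha_k\|w\|$ for small $\|w\|$, uniformly in $n$. Choose $c'>c$ with $\tau=c'\sqrt{\alpha_0\alpha_1}<1$, and $\lambda_0,\lambda_1\in(0,1]$ with $\lambda_1/\lambda_0=\sqrt{\alpha_0/\alpha_1}$. Then

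$$c'\alpha_k\lambda_k=\tau\lambda_{k+1}.\tag{5}$$

**Step 2: a good event.** We will choose a small $\mu$, then a time $K_1\ge K$, then $\varepsilon\le\mu$. Constants $C$ depend on none of these, nor on $d$. With high probability $\|\Gamma\|\le c'$ and the following three statements hold.

First,

$$\|G^Ty\|/d\le C\langle|y|^{3/2}\rangle^{2/3}\quad\text{for all }y\in\mathbb R^d.\tag{6}$$

Indeed, Chevet's inequality bounds $\mathbb E\sup_{\|u\|=1}\|Gu\|_3$ by $C(\sqrt n+d^{1/3})\le Cd^{1/3}$, and this supremum is a $1$-Lipschitz function of $G$ (see Vershynin, 2018). Gaussian concentration and Hölder's inequality give (6).

Second, fix an $\varepsilon$-net, of size $e^{O(n)}$, of the ball of radius $c'\mu$ in $\mathbb R^n$. For every net point $\tilde w$ and both parities of $k$,

$$\Big\|\tfrac1dG^T\big(\zeta_k-\mathrm{sign}(\zeta_k-G\tilde w)\big)-M_k(\tilde w)\Big\|\le\varepsilon,\qquad\big\langle\mathbb I[|\zeta_k-G\tilde w|\le\varepsilon^{2/3}]\big\rangle\le C\varepsilon^{2/3}.\tag{7}$$

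To see this, test the first vector against a $\frac12$-net of unit directions. Each quantity is then an average of independent sub-Gaussian variables, and its bound fails with probability $e^{-\Omega(d)}$. A union bound applies since $n=o(d)$.

Third, for all errors with $\|e_j\|\le\varepsilon\sqrt d$,

$$|B_{K_1}|\le\mu^2d,\qquad\|m_j\|\le\lambda_j\mu\ \ (j\le K_1),\qquad\big\langle|x_{K_1}|^{3/2}\,\mathbb I[|x_{K_1}|>1]\big\rangle\le2\mu^2.\tag{8}$$

Here $K_1$ is chosen by dominated convergence so that $\mathbb E[|z_{K_1}|^{3/2}\,\mathbb I[|z_{K_1}|>1]]<\mu^2$. Then (8) follows from the law of large numbers and Lemma 1 with small $\eta$. The coordinates in $B_{K_1}$ add at most $\langle(|x_0|+K_1)^2\rangle^{3/4}\eta^{1/4}$ to the last average.

**Step 3: induction over all time.** The rest is deterministic. Let $k\ge K_1$ and suppose that $\|m_j\|\le\lambda_j\mu$ for $j\le k$. Then $\langle t_j^2\rangle\le C\mu^2$ for $j\le k$. Define $y$ by

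$$x_{k+1}=\zeta_k-\mathrm{sign}(\zeta_k-t_k)+y.$$

Outside $B_{K_1}$ we have $x_k\equiv\zeta_k$ modulo $2$. By Lemma 3, $y_i=0$ unless $i\in B_{K_1}$, or $|t_{k,i}|\ge\frac12$, or $|x_{k,i}|\ge\frac32$. The first two cases cover at most $C\mu^2d$ coordinates. Lemma 4, started at time $K_1$ and averaged over coordinates, gives

$$\big\langle|x_k|^{3/2}\,\mathbb I[|x_k|\ge\tfrac32]\big\rangle\le C\mu^2.$$

Since $|y_i|\le|x_{k,i}|+3$, we get $\langle|y|^{3/2}\rangle\le C\mu^2$. By (6), $\|G^Ty\|/d\le C\mu^{4/3}$.

Let $\tilde w$ be a net point within $\varepsilon$ of $w_k$, so that $\langle(t_k-G\tilde w)^2\rangle\le9\varepsilon^2$. Replacing $t_k$ by $G\tilde w$ changes $\mathrm{sign}(\zeta_k-t_k)$ only where $|\zeta_k-G\tilde w|\le\varepsilon^{2/3}$ or $|t_k-G\tilde w|\ge\varepsilon^{2/3}$. There are at most $C\varepsilon^{2/3}d$ such coordinates. Using $\|G\|\le2\sqrt d$, (5) and (7),

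$$\|m_{k+1}\|\le\tau\lambda_{k+1}\mu+C\mu^{4/3}+C\varepsilon^{1/3}.$$

This is at most $\lambda_{k+1}\mu$ if $\mu$ and then $\varepsilon$ are small. The induction is complete.

**Step 4: the objective.** There is $h>0$, independent of $\mu$, such that with high probability at least $2d/3$ coordinates satisfy both $\min_{j\le K}|z_{j,i}|\ge h$ and $\mathrm{dist}(z_{K,i},\mathbb Z)\ge h$. Those outside $B_{K_1}$ have $|x_{k,i}|\ge h$ for all $k$. Take $\mu^2\le\min\{1/6,h^2/(4c')\}$. Then $\langle x_k^2\rangle\ge h^2/2$, and (2) gives

$$x_k^THx_k\ge\tfrac12\|x_k\|^2>0.\tag{9}$$

This proves (a). Note that (9) at time $k$ uses only the errors before time $k$.

For (b), put $H'=H+E$ with $\|E\|\le\frac14$, and regard $e_k=Ex_k$ as an error. Suppose that the errors before time $k$ obey the bound in (a). Then $x_k^TH'x_k\ge\frac14\|x_k\|^2>0$ by (9). For $k\le K+1$ we have $\|x_k\|\le C\sqrt d$ directly. For $k\ge K$, Lemma 2 gives

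$$\tfrac14\|x_k\|^2-C\sqrt d\,\|x_k\|\le x_k^TH'x_{k+1}\le x_K^TH'x_{K+1}\le Cd.$$

So $\|x_k\|\le C_1\sqrt d$ for a constant $C_1$. If $\|E\|\le\varepsilon/C_1$, then $e_k$ also obeys the bound in (a). By induction the run is trapped and bounded, and Lemma 2 gives period two. Decreasing $\varepsilon$ completes the proof. $\square$

*Proof of Corollary 1.* Gaussian concentration gives $\mathbb P[\|e_k\|>\varepsilon\sqrt d]\le e^{-N_kd/2}$. Sum over the relevant $k$ and use (9). $\square$

## C PROVING ESCAPE ABOVE THE THRESHOLD

We prove Theorem 1(b), so $n=1$ and $c\,\vartheta(r)>1$. We first show that every available two-cycle has an $O(1)$ component along the escape direction. We then show that the run passes all of them and cannot return.

Reflecting coordinates, we may take the $G_i$ to be i.i.d. copies of a half-normal variable $g$, still independent of $x_0$. This is harmless because almost surely no coordinate of $Hx$ vanishes on $x_0+\mathbb Z^d$. Write $w(x)=\Gamma\langle Gx\rangle$, so that $Hx=x-Gw(x)$. The scalar $\Gamma$ tends to $c$ in probability.

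For $e\in\{0,1\}$, let $R_i^e(t)$ be the point of $x_{0,i}+e+2\mathbb Z$ in $(t-1,t+1]$, and let $\rho_e(t)=\mathbb E R_i^e(t)$. The function $R_i^e$ is non-decreasing, with jumps of size $2$. Counting jumps gives $\rho_0'(t)=\Theta_{r^2}(t+1)$ and $\rho_1'(t)=\Theta_{r^2}(t)$. Both $\rho_e$ are odd, so Gaussian integration by parts yields

$$\mathbb E[g\rho_0(wg)]=w\,b(r^2+w^2),\qquad\mathbb E[g\rho_1(wg)]=w\,a(r^2+w^2).\tag{10}$$

Consecutive iterates differ by only one in each coordinate, so they cannot follow targets that are far apart. The next lemma shows that the resulting loss is always compensated.

**Lemma 5** (Theta inequality). *Let $w>0$, $s=r^2+w^2$ and $\kappa=\sqrt{a(s)/b(s)}$. Then*

$$\mathbb E\big[g\,\rho_0(\min\{\kappa wg,\ wg+1\})\big]\ge\vartheta(r)\,w.$$

*Proof.* The functions $\Theta_s-b(s)$ and $\Theta_{s'}-b(s')$ are non-negative. Convolving them with respect to the uniform probability measure on $\mathbb R/2\mathbb Z$ gives

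$$b(s+s')\ge b(s)+(1-b(s))\,b(s').\tag{11}$$

This is the submultiplicativity of separation distance (Aldous & Diaconis, 1987). In particular $b$ is increasing.

Let $\Delta=(\kappa-1)w>0$. Taking the minimum lowers the argument of $\rho_0$ by $(\Delta g-1)_+$. It therefore lowers $\rho_0$ by at most $2\,\#\{j\ge0:\Delta g>2j+1\}$. With $\varphi$ the standard normal density, $\mathbb E[g\,\mathbb I[g>u]]=2\varphi(u)$. So the loss in expectation is at most

$$4\sum_{j\ge0}\varphi\Big(\frac{2j+1}\Delta\Big)=\Delta\,b(\Delta^2).$$

Without the minimum, the expectation is $\kappa w\,b(r^2+\kappa^2w^2)$ by (10). Since $r^2+\kappa^2w^2\ge s+\Delta^2$, (11) shows that this is at least

$$\kappa w\,b(s)+\kappa w(1-b(s))\,b(\Delta^2).$$

By (4), $\vartheta(r)\le\kappa b(s)\le1$. Hence the first term is at least $\vartheta(r)w$, and the second is at least $\Delta\,b(\Delta^2)$. $\square$

**Step 1: locating all two-cycles.** Let $\{x,y\}$ be any two-cycle with $x\in x_0+2\mathbb Z^d$, and put $u=w(x)$ and $u'=w(y)$. We claim that the supremum of $|u|$ over these cycles is $O_{\mathbb P}(d^{-1/2})$. By the symmetry $x_0\mapsto-x_0$, it suffices to treat $u\ge0$.

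The vectors $Hx$ and $Hy$ have opposite signs in every coordinate, so $\|Hx\|\le\|H(x-y)\|\le\|H\|\sqrt d$. Since $\|H^{-1}\|$ is constant, $u$ is with high probability bounded by a constant $U$.

Each coordinate satisfies one of

$$x_i>G_iu,\ \ y_i=x_i-1<G_iu'\qquad\text{or}\qquad x_i<G_iu,\ \ y_i=x_i+1>G_iu'.$$

Since $R_i^e(t)$ is the least point of its grid above $t-1$, in either case

$$y_i\ge R_i^1(G_i\min\{u,u'\}),\qquad x_i\ge R_i^0(\min\{G_iu',\ G_iu+1\}).\tag{12}$$

Moreover,

$$x_i-y_i\le R_i^0(G_iu)-R_i^1(G_iu)\qquad\text{if }u'\le u.\tag{13}$$

Indeed both sides are $\pm1$. If the left side is $1$, then $G_iu<x_i<G_iu+1$, and so the right side is $1$ too.

Let $U'$ bound $\kappa w$ over $0<w\le U$. Let $\epsilon_d$ be $\Gamma$ times the largest deviation of

$$\frac1d\sum_iG_iR_i^e(\min\{w'G_i,\ wG_i+1\})$$

from its mean, over $e\in\{0,1\}$ and $w,w'\in[0,U']$. The summands are non-decreasing in $w$ and $w'$. Increasing both by $h\le1$ changes a summand by at most $\mathbb E[g^2(2+hg)\,a(r^2)hg]\le Ch$ in mean square. So the class is covered by $O(\eta^{-4})$ brackets of $L^2$ size $\eta$. A class with finite bracketing entropy integral is Donsker (van der Vaart, 1998, Theorem 19.5), and hence $\epsilon_d=O_{\mathbb P}(d^{-1/2})$.

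If $u'\le u$, then (13), (10) and $b\le a$ give $u-u'\le2\epsilon_d$. So in all cases $w:=\min\{u,u'\}\ge u-2\epsilon_d$. Put $\lambda=\Gamma\vartheta(r)$, which tends to a limit above $1$, and suppose that $(\lambda-1)w>3\epsilon_d$. With $s$ and $\kappa$ as in Lemma 5, the first part of (12) gives

$$u'\ge\Gamma w\,a(s)-\epsilon_d\ge\lambda\kappa w-\epsilon_d\ge\kappa w.$$

The second part of (12) and Lemma 5 then give $u\ge\lambda w-\epsilon_d>w+2\epsilon_d$, a contradiction. Therefore $u\le2\epsilon_d+3\epsilon_d/(\lambda-1)$, which proves the claim.

**Step 2: growth of fluctuations.** Consider any run from $x_0$ whose targets up to time $k$ are all smaller than $\frac12$ in absolute value. Then

$$x_{k+1}=z_k-\mathrm{sign}(z_k-t_k).\tag{14}$$

This is clear in coordinates where $x_k=z_k$. In any other coordinate, induction gives $|z_{k-1}|<\frac12$, hence $|z_k|<1$ and $|x_k|<\frac32$, and Lemma 3 applies.

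Put $W_k=\sqrt d\,w(x_k)$, $\xi_k=\sqrt d\langle Gz_k\rangle$ and

$$Q_k(W)=\sqrt d\,\big\langle G\,\big(\mathrm{sign}(z_k)-\mathrm{sign}(z_k-GW/\sqrt d)\big)\big\rangle.$$

Since $\max_iG_i=o(\sqrt d)$, (14) applies while the $W_j$ stay bounded, and it gives

$$W_{k+1}=\Gamma\,(\xi_{k+1}+Q_k(W_k)).$$

On $(-1,1)$, the density of $z_k$ is $\sum_jr^{-1}\varphi((u+j)/r)$, summed over $|j|\le k$ with $j\equiv k$ modulo $2$. Let $\nu_k>0$ be twice its value at zero. Then $\nu_k$ increases to $a(r^2)$ along even $k$ and to $b(r^2)$ along odd $k$.

For fixed $k$ and $W$, the mean of $Q_k(W)$ tends to $\nu_kW$ and its variance is $O(d^{-1/2})$. As $Q_k$ is monotone, $Q_k(W)\to\nu_kW$ in probability, uniformly on bounded sets. By induction, for each fixed $k$,

$$W_k=\sqrt d\,\langle G\,h_k(x_0)\rangle+o(1),\qquad h_0=cz_0,\quad h_{k+1}=cz_{k+1}+c\nu_kh_k.$$

Each $h_k$ is an odd function of $z_0$, so $W_k$ converges in law to $N(0,\mathbb Eh_k^2)$. On $0<z_0<1$, $h_k$ is affine with slope $D_k$, where $D_0=c$ and $D_{k+1}=c+c\nu_kD_k$. Since $c^2a(r^2)b(r^2)>1$, the slopes diverge. Hence $\mathbb Eh_k^2\to\infty$.

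**Step 3: no return.** Let $\zeta_k$ be $z_k$ modulo $2$, as before. It equals $z_k$ unless $|z_0|>k$, so the $L^2$ norms of $z_k-\zeta_k$ are summable. These variables are centred, and $\zeta_k$ depends only on parity. It follows that $\mathbb E\sup_k|\xi_k|\le C$.

Fix $\eta>0$. Choose $M$ such that, for large $d$ and with probability at least $1-\eta$, we have $\sup_k|\xi_k|\le M$ and all the cycles of Step 1 have $\sqrt d\,|u|\le M$. Choose an even $k_0$ with $c^2\nu_{k_0}\nu_{k_0+1}>1$. Then choose $\Omega_0>M$ and $\Omega_1>0$ with

$$c(\nu_{k_0}\Omega_0-M)>\Omega_1,\qquad c(\nu_{k_0+1}\Omega_1-M)>\Omega_0.\tag{15}$$

To do so, fix $\Omega_1/\Omega_0$ strictly between $1/(c\nu_{k_0+1})$ and $c\nu_{k_0}$, and scale both up. Subscripts on $\Omega$ are read modulo $2$. By Step 2, there is an even $k_1\ge k_0$ such that $|W_{k_1}|>\Omega_0$ with probability at least $1-\eta$ for large $d$. By symmetry, consider the event $W_{k_1}>\Omega_0$.

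We show by induction that $W_k\ge\Omega_k$ for all $k\ge k_1$. The map $x\mapsto x-\mathrm{sign}(x-t)$ is non-decreasing in $t$, and non-decreasing in $x$ on each coset of $2\mathbb Z$. So if the claim holds up to time $k$, replacing the targets at times $j=k_1,\dots,k$ by $G\Omega_j/\sqrt d$ can only lower $x_{k+1}$.

With high probability these new targets, and the true targets before time $k_1$, are all smaller than $\frac12$ in absolute value. Then (14) applies to the modified run and gives

$$W_{k+1}\ge\Gamma\,(Q_k(\Omega_k)-M).$$

A coordinate with $0<z_k<1$ has $z_{k+2}=z_k$, so $Q_{k+2}(\Omega_k)\ge Q_k(\Omega_k)$. Thus only the two limits $Q_{k_0}(\Omega_0)\to\nu_{k_0}\Omega_0$ and $Q_{k_0+1}(\Omega_1)\to\nu_{k_0+1}\Omega_1$ are needed. By (15), they close the induction for all $k$ on a single event of high probability.

So with probability $1-O(\eta)-o(1)$ we have $|W_k|>M$ at all large even times, and the run never enters a two-cycle. Lemma 2 then gives $f(x_k)\to-\infty$. Since $\eta$ was arbitrary, Theorem 1(b) follows. $\square$

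## D PROVING THAT DECAY AND MOMENTUM PRESERVE THE TRAP

Here $n=1$ and $e_k=0$, and $g$ is standard normal. Let $\Lambda=1/(1-\beta)$. Consider one coordinate with steps at most $\delta$ and targets at most $T$ in absolute value. The normalised momentum $p_k/\sum_{j\le k}\beta^j$ differs from $x_k$ by at most $T+(\Lambda-1)\delta$. Beyond that distance from zero, the coordinate therefore steps inwards. Hence

$$|x_k|\le\max\{|x_0|,\ T+\Lambda\delta\}.\tag{16}$$

**Lemma 6** (A margin suffices). *For each $h>0$ there is $\varepsilon>0$, depending only on $h,r,\gamma,\beta$, with the following property. Fix $K$ and a set $S$ with $\mathbb P[z_0\in S]\ge1-\varepsilon$. Suppose that every scalar reference run from $S$ satisfies*

$$|\bar p_k|\ge h,\qquad\mathrm{sign}(\bar p_k)=\sigma_k\,\mathrm{sign}(\bar p_K)\qquad(k>K),$$

*with signs $\sigma_k$ that do not depend on $z_0$. Then Algorithm 1 is trapped with high probability.*

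*Proof.* Let $Y_i=|x_{0,i}|+|G_i|+\Lambda$. Choose $\mu\le1$ and then $\varepsilon$ so that

$$\chi^2:=\varepsilon+\mathbb E\big[g^2\,\mathbb I[\Lambda\mu|g|\ge h]\big]\quad\text{satisfies}\quad c\chi\sqrt{\mathbb EY_1^2}<\mu,\qquad2c\chi^2<1.$$

This is possible because the Gaussian tail term is $o(\mu^2)$ as $\mu\to0$. Let $I=\{i:x_{0,i}\in S,\ \Lambda\mu|G_i|<h\}$ and $J=I\setminus B_{K+1}$. Lemma 1 gives $|B_{K+1}|=o(d)$, so $\langle G^2\mathbb I_{J^c}\rangle\le\chi^2+o(1)$.

On $I$, for $k>K$, we have $z_k=z_K-A_k\,\mathrm{sign}(\bar p_K)$ for deterministic numbers $A_k$, which are uniformly bounded by (16). The set $I$ does not depend on the signs of the $G_i$. Finitely many applications of the law of large numbers therefore give

$$\sup_k|\langle Gz_k\mathbb I_J\rangle|=o(1),\qquad\inf_k\langle z_k^2\mathbb I_J\rangle\ge c_0-o(1)$$

for some $c_0>0$. Positivity holds because $z_0,\dots,z_K$ and $z_K\,\mathrm{sign}(\bar p_K)$ have no atoms. Passing from $I$ to $J$ costs $o(1)$ uniformly in $k$, since $|z_k|\le Y$.

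Suppose that $|w_j|\le\mu$ for $j<k$. Then $|x_k|\le Y$ by (16). On $J$ the targets shift the momentum by less than $h$, so $x_k=z_k$ there. Cauchy–Schwarz gives

$$|\langle Gx_k\rangle|\le o(1)+(\chi+o(1))\langle x_k^2\rangle^{1/2},$$

with error terms that do not depend on $k$. Hence $|w_k|\le\mu$, which closes the induction. The same bound and (2) give

$$2f(x_k)/d\ge(1-2c\chi^2-o(1))\langle x_k^2\rangle-o(1)>0.\qquad\square$$

*Proof of Theorem 3(a).* Let $S$ be the set of starting points with $|z_j|<\delta_j$ at some warm-up step $j$ having $\delta_j\le\delta_*/8$. The total length of those steps tends to infinity with $K$, so $\mathbb P[z_0\in S]\to1$.

Fix such a run, and put $u_k=|z_k|-\delta_k/2$ and $\Delta_k=\delta_{k+1}-\delta_k$. While $0<|z_k|<\delta_k$, the signs alternate and $u_{k+1}=-u_k-\Delta_k/2$. Summation by parts, with $\Delta_j=1/K\le\delta_j$, gives

$$|u_k|\le\tfrac12\delta_j+\tfrac12\Big(\Delta_j+\sum_l|\Delta_{l+1}-\Delta_l|\Big)\le\delta_*/4.$$

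The condition $0<|z_k|<\delta_k$ persists during warm-up because the steps increase, and afterwards because of this bound. So $|z_k|\ge\delta_*/4$ for $k\ge K$. Apply Lemma 6 with $h=\delta_*/4$ and $\sigma_k=(-1)^{k-K}$. $\square$

*Proof of Theorem 3(b).* Let $h=\beta(1-\beta^2)/2$, so that $2\Lambda^2\delta_-<h$. With constant step $\delta_-$, every scalar reference run enters $[-\Lambda\delta_-,\Lambda\delta_-]$ and stays there, by the argument for (16). Hence the set

$$S=\{z_0:|\bar p_{K-1}|+\Lambda|z_K|\le h\}$$

has probability tending to one as $K\to\infty$.

Let $(y_j)_{j\ge0}$ repeat the pattern $0,-1,0,1$, and put $P_j=\sum_{l\le j}\beta^{j-l}y_l$. Then

$$P_{2l+1}=(-1)^{l+1}\sum_{i=0}^l(-\beta^2)^i,\qquad P_{2l+2}=\beta P_{2l+1}.$$

So for $j\ge1$ we have $|P_j|\ge2h$ and $y_{j+1}=y_j-\mathrm{sign}(P_j)$. Take $z_0\in S$ and $s=\mathrm{sign}(\bar p_K)$. Induction on $j$ gives

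$$z_{K+j}=z_K+s\,y_j,\qquad|\bar p_{K+j}-sP_j|\le|\bar p_{K-1}|+\Lambda|z_K|\le h.$$

Apply Lemma 6 with $\sigma_{K+j}=\mathrm{sign}(P_j)$. $\square$
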